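# A Level-Set Condition for the Control of Kelvin–Voigt Waves and Beams: Necessity, and Sufficiency for Almost Every Mass Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wave equation with Dirichlet conditions in any dimension and the clamped beam equation are considered with Kelvin–Voigt damping and smooth positive coefficients. A geometric condition relating the control region to the level sets of the stiffness-to-damping ratio is introduced. It is proved to be necessary for approximate controllability, and sufficient for almost every constant multiple of the mass density. For controls acting on the whole structure, the same method characterizes, for almost every such multiple, the materials for which the maximum principle determines the control that minimizes the distance to an unreachable target. Both properties can be destroyed by an arbitrarily small smooth departure from proportional damping.

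## 1. Introduction

When a vibrating structure is driven by bounded distributed forces, the maximum principle prescribes each force through the sign of an adjoint variable. Where this variable vanishes, the principle gives no information. It can vanish on a part of the structure precisely when actuators placed on that part fail to control the whole.

The maximum principle [1] was established for vibrating systems with integral constraints by Barnes [2], together with its sufficiency under convexity. In [3], Kucuk and Yildirim study an equation of order up to four with several control functions and a variable damping operator of the same order as the stiffness. Their setting raises two questions. Where must the actuators be placed, and when does the maximum principle actually determine the controls?

For Kelvin–Voigt damping proportional to the stiffness, approximate controllability can be studied by eigenfunction expansions. In [4], this is done for the uniform string with boundary control, and spectral controllability is shown to fail. In [5, 6], null controllability is obtained by moving the control region. For nonproportional damping, the generator has an interval of essential spectrum. It is studied for beams in [7], and the Krein space structure of the generator is described in [8]. To our knowledge, no characterization of the effective control regions has been given in this case.

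In the present paper, both questions are answered for smooth positive coefficients in terms of the ratio $\beta$ of stiffness to damping. The conditions for approximate controllability are the following.

- For the wave equation in any dimension, the control region must be accessible from each point $x$ by a path on which $\beta$ does not fall below $\beta(x)$, or by one on which it does not rise above $\beta(x)$, up to an arbitrarily small error.
- For the clamped beam, $\beta$ must take each regular value at most twice on an uncontrolled end segment, and at most four times on an uncontrolled inner segment.

These conditions are always necessary. They are sufficient when the mass density is multiplied by any constant outside a null set, and this set is at most countable if $\beta$ has at most countably many critical values (Theorem 11). For instance, the equation

$$w_{tt}-\big((1+\varepsilon x^2)w_x\big)_x-w_{xxt}=1_{(-1,-1/2)}f\quad\text{on }(-1,1),\qquad w(\pm1,t)=0,$$

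is not approximately controllable for any $\varepsilon>0$. The corresponding result for the maximum principle is Theorem 12.

Several classical ideas are used. The link between controllability and spectral multiplicity is due to Fattorini [9]. The singular modes below resemble those of van Kampen [10] and involve degenerate operators of the type studied in [11]. We also use spectral averaging [12], hole filling [13], and the passage to axially symmetric functions [14].

## 2. Mathematical Formulation of the Problem

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary. Consider

$$\theta\mu(x)w_{tt}+N[w]+M[w_t]=E(x,t)+\sum_{j=1}^k1_{\omega_j}(x)f_j(x,t)\quad\text{in }\Omega\times(0,t_f).\tag{1}$$

In the *wave case*, $d\ge1$ and

$$M[w]=-\operatorname{div}(m\nabla w),\qquad N[w]=-\operatorname{div}(n\nabla w),\qquad V=H_0^1(\Omega).\tag{2a}$$

In the *beam case*, $\Omega=(0,\ell)$ and

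$$M[w]=(mw'')'',\qquad N[w]=(nw'')'',\qquad V=H_0^2(\Omega).\tag{2b}$$

The boundary conditions are those of $V$. We assume throughout:

(A1) $\mu,m,n\in C^\infty(\overline\Omega)$ are strictly positive, and the mass scale $\theta$ is a positive constant;

(A2) the sets $\omega_j\subset\Omega$ are disjoint and measurable, and their union $\omega$ has positive measure;

(A3) $E\in L^2(\Omega\times(0,t_f))$, and the initial state lies in $V\times L^2(\Omega)$.

Data and controls are real, and the spaces are complexified in spectral arguments. Let $H=L^2(\Omega,\mu\,dx)$, with product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The pairing $(\cdot,\cdot)$ of $V'$ with $V$ extends $\int u\bar v\,dx$. Put $\|w\|_V^2=(Nw,w)$. The state $\mathbf w=(w,w_t)$ lies in $X=V\times H$, with $\|\mathbf u\|_X^2=\|u_1\|_V^2+\theta\|u_2\|^2$. The generator is

$$A\mathbf u=\big(u_2,-(\theta\mu)^{-1}(Nu_1+Mu_2)\big),\qquad D(A)=\{\mathbf u\in V\times V:Nu_1+Mu_2\in H\}.$$

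The embedding $V\subset H$ is compact and $N^{-1}M$ is an isomorphism of $V$. Hence the following facts hold [8, Section 1, Proposition 3.1, Theorem 4.1, Corollary 4.4].

(F1) $A$ generates an exponentially stable analytic semigroup, and $A^*=JAJ$, where $J\mathbf u=(u_1,-u_2)$.

(F2) $X$ is a direct sum of two closed subspaces reducing $A$. On the first, $A$ is self-adjoint for an equivalent inner product. On the second, $A$ is bounded.

Define

$$\beta=n/m,\qquad L_c=\theta c^2\mu-cM+N.\tag{3}$$

The function $e^{-ct}\phi$ solves the free equation when $L_c\phi=0$. The leading coefficient of $L_c$ is $m(\beta-c)$, which gives a third fact.

(F3) If $c\in\mathbb C$ is not a value of $\beta$ on a connected open set $O$, every distribution solution of $L_c\phi=0$ in $O$ is smooth. If it vanishes on a set of positive measure, it vanishes in $O$.

Indeed, $\phi$ is flat at the density points of its zero set, so Aronszajn's theorem [15] or uniqueness for ordinary differential equations applies.

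## 3. Formulation of the Control Problem

The *reachable space* consists of the states $\mathbf w(t_f)$ obtained from rest, with $E=0$, by square-integrable controls. The system is *approximately controllable* if this space is dense in $X$.

For the optimal control problem, write $f=\sum_j1_{\omega_j}f_j$, fix a target $\mathbf w_d\in X$, and minimize

$$\mathcal J(f)=\tfrac12\|\mathbf w(t_f)-\mathbf w_d\|_X^2\quad\text{subject to }|f_j|\le1,\quad j=1,\dots,k.\tag{4}$$

An optimal control $f^\circ$ exists by weak compactness. By strict convexity of the squared norm, the residual $\mathbf p=\mathbf w_d-\mathbf w^\circ(t_f)$ is the same for all optimal controls. The adjoint variable $v(t)$ is the second component of $e^{(t_f-t)A^*}\mathbf p$. For a change $\Delta f$ of the control, Duhamel's formula gives

$$\langle\Delta\mathbf w(t_f),\mathbf p\rangle_X=\int_0^{t_f}\!\!\int_\omega v\,\Delta f\,dx\,dt.\tag{5}$$

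Since $\mathcal J$ is convex, an admissible control is optimal if and only if it satisfies the maximum principle

$$vf^\circ=\max_{|s|\le1}vs\quad\text{a.e. in }\omega\times(0,t_f).\tag{6}$$

The problem is called *normal* if $v\ne0$ a.e. in $\omega\times(0,t_f)$ for every target with $\mathbf p\ne0$. For such targets, (6) then shows that the optimal control is unique and bang-bang.

## 4. Necessary and Sufficient Conditions for Controllability and Normality

**Definition 1.** Let $\Gamma$ be the set of critical values of $\beta$ on $\overline\Omega$ and of $\beta|_{\partial\Omega}$. For $d=1$, it includes the values at the two ends. It is compact, and null by Sard's theorem. Values outside $\Gamma$ are *regular*.

A *$c$-cell* is a component of $\{x\in\Omega:\beta(x)\ne c\}$. It is *observed* if it meets $\omega$ in positive measure, and *hidden* otherwise.

In the wave case, the *level-set condition* is the following.

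(G) If $c_1<c_2$, and a component $P$ of $\{\beta>c_1\}$ intersects a component $Q$ of $\{\beta<c_2\}$, then $|\omega\cap(P\cup Q)|>0$.

Equivalently, for each $x\in\Omega$ and $\varepsilon>0$, some path in $\Omega$ joins $x$ to a density point of $\omega$ and lies entirely in $\{\beta>\beta(x)-\varepsilon\}$ or entirely in $\{\beta<\beta(x)+\varepsilon\}$.

In the beam case, a *gap* is a component of $\Omega\setminus\operatorname{supp}(1_\omega dx)$, and the level-set condition is the following.

(H) Each regular value of $\beta$ is taken at most twice in a gap with endpoint $0$ or $\ell$, and at most four times in any other gap.

Finally, $\mathcal N(\omega)\subset X$ denotes the closed space of initial states whose free solution vanishes on $\omega\times[0,\infty)$.

### 4.1. Reduction to the levels of $\beta$

**Lemma 2.** *The orthogonal complement of the reachable space is $J\mathcal N(\omega)$. Problem (4) is normal if and only if $\mathcal N(\omega')=\{0\}$ for every $\omega'\subset\omega$ of positive measure. If $\mathcal N(\omega')\neq\{0\}$, some target with $\mathbf p\ne0$ has an optimal control that vanishes on $\omega'\times(0,t_f)$.*

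*Proof.* Let $\mathbf p\in X$, and let $w$ be the free solution with initial state $J\mathbf p$. By (F1), $v(t_f-t)=-w_t(t)$. By analyticity and decay, $w_t=0$ on $\omega'\times(0,t_f)$ if and only if $w=0$ on $\omega'\times[0,\infty)$. With (5), this proves the first statement.

The function $v$ has a representative that is analytic in $t<t_f$ for almost every $x$. If it vanishes on a subset of $\omega\times(0,t_f)$ of positive measure, Fubini's theorem shows that it vanishes on some $\omega'\times(0,t_f)$ with $|\omega'|>0$. Then $J\mathbf p\in\mathcal N(\omega')$.

Conversely, take a real $\mathbf p\ne0$ in $J\mathcal N(\omega')$. Set $f^\circ=1_\omega\operatorname{sign}v$, with $\operatorname{sign}0=0$, and $\mathbf w_d=\mathbf w^\circ(t_f)+\mathbf p$. Then (6) holds, and $f^\circ=v=0$ on $\omega'\times(0,t_f)$. □

**Lemma 3.** *Let $K\subset\mathbb R$ be bounded and of positive measure. Let $c\mapsto\phi_c\in H\setminus\{0\}$ be bounded and measurable on $K$, with $L_c\phi_c=0$ in distributions and $\phi_c=0$ on $\omega$. If $\int_Kg(c)\phi_c\,dc\in V$ for every $g\in L^\infty(K)$, then $\dim\mathcal N(\omega)=\infty$.*

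*Proof.* By the closed graph theorem, the integral is bounded from $L^\infty(K)$ to $V$. Thus

$$w_g(t)=\int_Kg(c)e^{-ct}\phi_c\,dc$$

belongs to $C^\infty(\mathbb R;V)$, solves the free equation, and vanishes on $\omega$. The map $g\mapsto w_g$ is injective by uniqueness of the Laplace transform. □

The measurability required in Lemma 3 will come from the following *selection principle*. Let $T_c$ be a norm-continuous family of operators between fixed separable Hilbert spaces. The projection onto $\ker T_c$ is the strong limit of $(1+jT_c^*T_c)^{-1}$ as $j\to\infty$, so it is strongly Borel in $c$. Hence $\{c:\ker T_c\ne0\}$ is a Borel set. If it has positive measure, projecting a suitable basis vector gives a bounded measurable family of nonzero kernel elements on a set of positive measure.

The next lemma is a converse to Lemma 3.

**Lemma 4.** *If $\mathcal N(\omega)\ne\{0\}$, there are a nonzero finite measure $\nu$ on $\beta(\overline\Omega)$ and a bounded injective linear map $W:L^2(\nu)\to V$ such that*

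$$Wg=0\ \text{on }\omega,\qquad\theta\mu W(\lambda^2g)-MW(\lambda g)+NWg=0,\tag{7}$$

*where $\lambda$ is the variable of $g$. Moreover, $Wg=\int g(c)\phi_c\,d\nu(c)$. For $\nu$-almost every $c$, the distribution $\phi_c$ is nonzero, solves $L_c\phi_c=0$, and vanishes in every observed $c$-cell. In the beam case, $c\mapsto\phi_c$ belongs to $L^2(\nu;H)$.*

*Proof.* Write $\mathcal N=\mathcal N(\omega)$. For $s\notin-\beta(\overline\Omega)$, the numbers $s+\beta(x)$ lie on a segment that misses zero, so $sM+N:V\to V'$ is invertible by the Lax–Milgram theorem. The operator $L_{-s}$ is a compact perturbation of it and is invertible for $s>0$. By the analytic Fredholm theorem, $L_{-s}^{-1}$, and therefore $(s-A)^{-1}$, is meromorphic outside $-\beta(\overline\Omega)$.

Let $\mathbf u\in\mathcal N$. The semigroup preserves $\mathcal N$, so $(s-A)^{-1}\mathbf u\in\mathcal N$ for $\operatorname{Re}s>0$, and elsewhere by continuation. At a pole, the leading Laurent coefficient would be an eigenvector in $\mathcal N$, contrary to (F3). Hence $(s-A)^{-1}\mathbf u$ is holomorphic outside $-\beta(\overline\Omega)$. The component of $\mathbf u$ in the first subspace of (F2) thus has spectral support in this bounded interval. It follows that $\mathcal N\subset D(A)$ and that $B=-A|_{\mathcal N}$ is a bounded operator on $\mathcal N$.

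By (F1), $B$ is symmetric for the form

$$[\mathbf u,\mathbf u]=\|u_1\|_V^2-\theta\|u_2\|^2=\|\mathbf u\|_X^2-2\theta\|u_2\|^2.$$

The map $\mathbf u\mapsto u_2=(A\mathbf u)_1$ is bounded from $\mathcal N$ to $V$, hence compact into $H$. The Gram operator of the form is therefore the identity minus a compact operator. There are three possibilities.

1. The form is degenerate. Its kernel is then a finite-dimensional invariant subspace of $B$.
2. The form is nondegenerate with $\kappa\ge1$ negative squares. Pontryagin's theorem [16] gives an invariant subspace of dimension $\kappa$.
3. The form is an equivalent inner product, and $B$ is self-adjoint.

In the first two cases, $B$ has an eigenvector $(\phi,-c\phi)$, and $c\in\beta(\overline\Omega)$ by (F3). Take $\nu=\delta_c$ and $Wg=g(c)\phi$. In the third case, let $\nu$ be the spectral measure of some $\mathbf u\ne0$ and put $Wg=(g(B)\mathbf u)_1$. Then $\|Wg\|_V^2\ge[g(B)\mathbf u,g(B)\mathbf u]=\|g\|_{L^2(\nu)}^2$. In all cases, (7) follows from the definition of $A$.

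The map $W$ is Hilbert–Schmidt into $H^{-d}(\Omega)$, and into $H$ in the beam case. It therefore has a kernel $\phi_c$ that is square integrable with values in that space. Injectivity gives $\phi_c\ne0$ almost everywhere. Testing (7) against a countable dense family of test functions gives $L_c\phi_c=0$ almost everywhere.

Take a rational ball $O\Subset\Omega$ and a rational compact interval $I$ disjoint from $\beta(\overline O)$. Interior elliptic estimates give $\|\phi_c\|_{L^2(O)}\le C\|\phi_c\|_{H^{-d}}$ for $c\in I$. By (7), $\phi_c=0$ a.e. on $O\cap\omega$ for $\nu$-almost every $c\in I$. There are countably many pairs $(O,I)$, so (F3) gives the assertion about observed cells. □

From now on, $(\nu,W)$ denotes any pair given by Lemma 4. For $\psi\in H$, define $h_\psi\in L^2(\nu)$ by $\langle Wg,\psi\rangle=\int g\bar h_\psi\,d\nu$, and put $\nu_\psi=|h_\psi|^2\nu$. Since $W$ is injective, a Borel set is $\nu$-null if it is $\nu_\psi$-null for a dense set of $\psi$.

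For $c\in\beta(\overline\Omega)$, $0<\varepsilon\le1$ and $I=[c-\varepsilon,c+\varepsilon]$, the function $w=W(1_Ih_\psi)$ satisfies, by (7),

$$\langle w,\psi\rangle=\nu_\psi(I),\qquad\|w\|_V\le C\nu_\psi(I)^{1/2},\qquad\|L_cw\|_{V'}\le C\varepsilon\,\nu_\psi(I)^{1/2}.\tag{8}$$

Here $C$ does not depend on $c$ or $\varepsilon$.

**Lemma 5.** *There is a null set $\Theta_1$, independent of $\omega$, such that $\nu(\Gamma)=0$ whenever $\theta\notin\Theta_1$. If $\Gamma$ is at most countable, $\Theta_1$ can be taken at most countable.*

*Proof.* An atom at $c$ gives a nonzero $\phi\in V$ with $(cM-N)\phi=\theta c^2\mu\phi$. For fixed $c>0$, solutions belonging to different $\theta$ are orthogonal in $H$. This settles the countable case.

In general, fix $\psi$, and for $\operatorname{Im}\theta\le0$ put

$$u=(L_c-i\varepsilon M)^{-1}(\mu\psi),\qquad F_{c,\varepsilon}(\theta)=\langle u,\psi\rangle.$$

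The inverse exists because the imaginary part of the operator is negative definite on $V$. The function $F_{c,\varepsilon}$ is holomorphic, and

$$\operatorname{Im}F_{c,\varepsilon}=c^2|\operatorname{Im}\theta|\,\|u\|^2+\varepsilon(Mu,u)\ge0.$$

In particular, $|F_{c,\varepsilon}(-iR)|\le\|\psi\|^2/(c^2R)$. A nonnegative harmonic function dominates the Poisson integral of its boundary values. Evaluating at $-iR$, multiplying by $R$, and letting $R\to\infty$, we obtain

$$\int_{\mathbb R}\operatorname{Im}F_{c,\varepsilon}(\theta)\,d\theta\le\pi\|\psi\|^2/c^2.\tag{9}$$

For $\theta>0$ and $w$ as in (8),

$$\nu_\psi(I)=((L_c+i\varepsilon M)w,u)\le C\varepsilon\,\nu_\psi(I)^{1/2}\|u\|_V.$$

Therefore

$$\nu_\psi(I)\le C\varepsilon\operatorname{Im}F_{c,\varepsilon}(\theta),\tag{10}$$

where $C$ may depend on $\theta$ and $W$ but not on $I$.

Cover $\Gamma$ by finitely many intervals $[c-\varepsilon,c+\varepsilon]$ with centers in $\Gamma$ and total length at most $2^{-j}$. Let $G_j(\theta)$ be the sum of $\varepsilon\operatorname{Im}F_{c,\varepsilon}(\theta)$ over the cover. It does not depend on $\omega$. By (9), $\sum_j\int G_j\,d\theta<\infty$, so $G_j(\theta)\to0$ for almost every $\theta$. For such $\theta$, (10) gives $\nu_\psi(\Gamma)=0$. It remains to let $\psi$ run through a countable dense set. □

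### 4.2. The wave case

Let $c_0\in\beta(\overline\Omega)$ be regular and let $S=\{x\in\overline\Omega:\beta(x)=c_0\}$. A partition of unity gives a smooth vector field, tangent to $\partial\Omega$, along which $\beta$ has derivative $1$ near $S$. Its flow $\Psi_h$ identifies a *collar* $\{|\beta-c_0|<r_0\}$ with $(-r_0,r_0)\times S$. For small $h$, it maps the $c_0$-cells onto the $(c_0+h)$-cells. Each of the finitely many components of $S$ borders one cell in which $\beta>c_0$ and one in which $\beta<c_0$. Two such cells are called *adjacent*.

For regular $c$ and a union $D$ of $c$-cells, let $\mathcal W(D)$ be the completion of $C_c^\infty(D)$ for

$$\|\rho\|_{\mathcal W}^2=\int_D|\beta-c|\,|\nabla\rho|^2+|\rho|^2\,dx.$$

Its elements are extended by zero. It contains every function in $H^1_{\rm loc}(D)$ that has finite norm and zero trace on $\partial\Omega$ away from the level set. To see this, truncate the function and use a logarithmic cutoff between $|\beta-c|=\varepsilon^2$ and $|\beta-c|=\varepsilon$, whose weighted energy is $O(1/|\log\varepsilon|)$. In particular, $1_DV\subset\mathcal W(D)$. The inequality

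$$|u(z)-u(R)|^2\le\log(R/z)\int_0^Rs|u'(s)|^2\,ds,\qquad0<z<R,\tag{11}$$

shows that bounded sets of $\mathcal W(D)$ have uniformly small $L^2$ mass near the level set. With Rellich's theorem, it follows that $\mathcal W(D)$ is compactly embedded in $H$.

Let $T_c:\mathcal W(D)\to\mathcal W(D)'$ be the operator of the form

$$\mathfrak a_c(\rho,u)=\int m(\beta-c)\nabla\rho\cdot\nabla\bar u+\theta c^2\mu\rho\bar u\,dx.$$

Since $\beta-c$ has one sign in each cell, $T_c$ is Fredholm of index zero. After pulling back by $\Psi_{c-c_0}$, it acts between fixed spaces and is norm continuous in $c$. Measurability in $c$ refers to this identification. If $T_c\rho=F\in L^2(D)$, then $L_c\rho=1_DF$ as distributions in all of $\Omega$. Indeed, by density, $\int\rho\,\overline{L_cu}\,dx=\mathfrak a_c(\rho,1_Du)$ for $u\in C_c^\infty(\Omega)$.

A cell is *resonant* if $T_c$ has a nontrivial kernel on it. Let $\mathcal R$ be the set of regular $c\in\beta(\overline\Omega)$ that have a hidden resonant cell. Along a family of cells moved by the flow, the hidden levels form an interval and the resonant levels a relatively closed set. Thus $\mathcal R$ is a Borel set.

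Resonance requires $\theta c^2=\lambda_i(c)$ for some $i$, where $\lambda_i(c)$ are the eigenvalues of $\int m(c-\beta)|\nabla\rho|^2$ on $\mathcal W(\{\beta<c\})$ relative to $\|\rho\|^2$. They are continuous in $c$ by the min–max principle. For fixed $i$, the sets $\{c:\lambda_i(c)=\theta c^2\}$ are disjoint for different $\theta$. Hence there is an at most countable set $\Theta_2$, independent of $\omega$, such that

$$|\mathcal R|=0\quad\text{for }\theta\notin\Theta_2.\tag{12}$$

**Lemma 6.** *Let $I$ be a small interval about a regular value. For $c\in I$, let $\rho_c\in\mathcal W(\{\beta\ne c\})$ be bounded and measurable, with $T_c\rho_c$ bounded in $L^2(\Omega)$. Then $\int_I\rho_c\,dc\in V$.*

*Proof.* Use the collar coordinates $(z,y)$, with $z=\beta-c$ and $y\in S$. Consider the side $z>0$, the other being the same. Put

$$e(R)=\int_{0<z<R}z|\nabla\rho_c|^2,\qquad u=\big(\rho_c(z,y)-\rho_c(2R-z,y)\big)1_{\{0<z<R\}}.$$

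The reflection preserves $\partial\Omega$, so $u$ is an admissible test function. The weighted energy of the reflected term is at most $C(e(2R)-e(R))$. By (11), $\|u\|^2\le CR\,e(2R)$. Testing the equation with $u$ therefore gives

$$e(R)\le Ce(R)^{1/2}\big(e(2R)-e(R)\big)^{1/2}+CR^{1/2}e(2R)^{1/2}.$$

By Young's inequality, $e(R)\le C(e(2R)-e(R))+CR$. Thus $e(R)\le\frac{C}{C+1}e(2R)+R$. Iteration gives $e(R)\le CR^{2\delta}$ for some $\delta\in(0,\frac12)$, and summation over dyadic layers gives

$$\int_\Omega|\beta-c|^{1-\delta}|\nabla\rho_c|^2\,dx\le C,\qquad c\in I.\tag{13}$$

By (13) and the Cauchy–Schwarz inequality, $\int\|\nabla\rho_c(z,\cdot)\|_{L^2(S)}\,dz\le C$. So $\rho_c$ has one-sided traces at $z=0$, and its jump $j_c$ is bounded in $L^2(S)$. The distributional gradient of its zero extension to $\mathbb R^d$ is the pointwise gradient plus $j_c\nabla\beta\,\delta_0(\beta-c)$. Consequently, the zero extension of $\int_I\rho_c\,dc$ has gradient

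$$\int_I\nabla\rho_c(x)\,dc+1_I(\beta(x))\,j_{\beta(x)}(y)\nabla\beta(x)$$

in $\Omega$, and zero outside. The second term is in $L^2$. So is the first, by (13), the Cauchy–Schwarz inequality, and the bound $\int_I|\beta(x)-c|^{\delta-1}dc\le C$. The zero extension is thus in $H^1(\mathbb R^d)$, which proves the lemma. □

**Lemma 7.** *If (G) fails or $|\mathcal R|>0$, then $\dim\mathcal N(\omega)=\infty$.*

*Proof.* If $|\mathcal R|>0$, apply the selection principle to $T_c$ on a family of hidden resonant cells, and then Lemmas 6 and 3.

Let $P,Q$ violate (G). A component of $P\cap Q$ is a proper subset of $\Omega$, so it has a boundary point in $\Omega$, where $\beta\in\{c_1,c_2\}$. Thus $\beta$ is not constant on that component, and there is $x_0\in P\cap Q$ for which $c_0=\beta(x_0)$ is regular. For $c$ near $c_0$, the set

$$D_c=(P\cap\{\beta>c\})\cup(Q\cap\{\beta<c\})=\Psi_{c-c_0}(D_{c_0})$$

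is a union of hidden cells. Take $\chi\in C_c^\infty(P\cap Q)$, supported in the collar and equal to $1$ near $x_0$. Put $\Lambda_c=\chi\log|\beta-c|$. Then

$$F_c:=L_c\Lambda_c=\theta c^2\mu\Lambda_c-\operatorname{div}\big(m\chi\nabla\beta+m(\beta-c)\log|\beta-c|\,\nabla\chi\big)$$

belongs to $L^2(D_c)$ and is continuous in $c$.

The operator $(\alpha,\rho)\mapsto\alpha F_c+T_c\rho$ from $\mathbb C\times\mathcal W(D_c)$ to $\mathcal W(D_c)'$ has index one. Select nonzero kernel elements $(\alpha_c,\rho_c)$ on a set $K$ of positive measure, and put $\phi_c=\alpha_c\Lambda_c+\rho_c$. Then $L_c\phi_c=0$ in $\Omega$ and $\phi_c=0$ a.e. on $\omega$. Also $\phi_c\ne0$, because $\Lambda_c$ has infinite $\mathcal W$ norm.

For bounded $g$, Lemma 6 gives $\int_Kg\rho_c\,dc\in V$. Furthermore,

$$\int_Kg\alpha_c\Lambda_c\,dc=\chi\cdot\big((1_Kg\alpha)*\log|\cdot|\big)(\beta)\in V,$$

since the Hilbert transform is bounded on $L^2(\mathbb R)$ and $\nabla\beta\ne0$ on $\operatorname{supp}\chi$. Lemma 3 applies. □

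For sufficiency, uniqueness must be carried across a level surface. Let $x_0\in\Omega$, $\beta(x_0)=c$, and $\nabla\beta(x_0)\ne0$. Use normal coordinates $(z,y)$ centered at $x_0$, where $z$ is now a signed distance to the surface. For test functions supported near $x_0$,

$$\pm\mathfrak a_c(\phi,u)=\int z\big(a\phi_z\bar u_z+b\nabla_y\phi\cdot\nabla_y\bar u\big)+q\phi\bar u\,dz\,dy.\tag{14}$$

Here $a,b,q$ are smooth and real, $a>0$, and $b$ is a symmetric positive definite matrix.

**Lemma 8.** *Suppose that $L_c\phi=0$ on the side $z>0$ near $x_0$, and that $\int_{z>0}z|\nabla\phi|^2+|\phi|^2<\infty$ there. Then $\phi$ is continuous up to $z=0$. If $\phi(0,\cdot)=0$ near $x_0$, then $\phi=0$ on the side $z>0$ near $x_0$.*

*Proof.* We may take $\phi$ real. The function $h=1+zq(0,y)/a(0,y)$ is positive near the origin and satisfies

$$\partial_z(zah_z)+z\operatorname{div}_y(b\nabla_yh)-qh=z\tilde q$$

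with $\tilde q$ smooth. For $Z\in\mathbb R^2$, put $U(Z,y)=(\phi/h)(|Z|,y)$. A direct computation gives, for $Z\neq0$,

$$\operatorname{div}_Z(h^2a\nabla_ZU)+\operatorname{div}_y(h^2b\nabla_yU)+h\tilde qU=0,\tag{15}$$

with coefficients evaluated at $z=|Z|$. Both $U$ and $\nabla U$ are square integrable, and the axis $Z=0$ has zero capacity. Hence $U$ is an $H^1$ solution of (15) across the axis. The equation is uniformly elliptic, with Lipschitz leading coefficients and bounded potential, so $U$ is Hölder continuous.

Solutions of such equations satisfy the doubling inequality $\int_{B_{2r}}U^2\le C_U\int_{B_r}U^2$ for small $r$ [17]. For $d=1$, add a dummy variable before applying it. Suppose that $U$ vanishes on the axis but not in any neighborhood of the origin. Normalize $U(r\,\cdot)$ in $L^2(B_1)$. By doubling and interior estimates, a subsequence converges locally uniformly in $B_2$, as $r\to0$, to a nonzero solution of

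$$a_0\Delta_ZU_0+\operatorname{div}_y(b_0\nabla_yU_0)=0,\qquad a_0=a(0),\quad b_0=b(0).$$

The limit is analytic and radial in $Z$, so $U_0=\sum_j|Z|^{2j}u_j(y)$ near the origin, with

$$4a_0(j+1)^2u_{j+1}=-\operatorname{div}_y(b_0\nabla_yu_j).$$

It vanishes on the axis, so $u_0=0$. Then $U_0=0$, a contradiction. □

**Lemma 9.** *(a) The measure $\nu$ has no atom at a regular value. If $d\ge2$ and $\beta$ has finitely many critical points in $\Omega$, it has no atom at all.*

*(b) If (G) holds and $|\mathcal R|=0$, then $\nu$ is carried by $\Gamma$.*

*Proof.* (a) An atom at $c$ gives a nonzero $\phi\in V$ with $L_c\phi=0$ and $\phi=0$ on $\omega$. Remove from $\Omega$ the critical points on the level $c$. In both situations, the remaining set is connected and the level set is null. By (F3), $\phi$ vanishes on a nonempty open set. Vanishing spreads through each cell by (F3). It also crosses the level surface by Lemma 8, since the two traces of an $H^1$ function agree. Thus $\phi=0$, a contradiction.

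(b) *Step 1.* Only countably many regular levels have two adjacent hidden cells. Indeed, fix a collar and a component $S'$ of $S$. Suppose that both cells bordering the translate of $S'$ are hidden at two levels $c_1<c_2$. Then the upper cell at $c_1$ and the lower cell at $c_2$ intersect and violate (G). Countably many collars cover the regular levels, so the claim follows. By (a), these levels are $\nu$-null.

*Step 2.* Fix $\psi\in H$ and any other regular $c$ for which

$$\Delta(c):=\limsup_{\varepsilon\to0}\varepsilon^{-1}\nu_\psi([c-\varepsilon,c+\varepsilon])>0.$$

We show that $c\in\mathcal R$. Let $\varepsilon\to0$ along a sequence realizing the upper limit, and let $w_\varepsilon$ be the function in (8), normalized in $H$. Then

$$\|w_\varepsilon\|=1,\qquad\|w_\varepsilon\|_V\le C\eta_\varepsilon\varepsilon^{-1/2},\qquad\|L_cw_\varepsilon\|_{V'}\le C\eta_\varepsilon\varepsilon^{1/2},\tag{16}$$

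where $\eta_\varepsilon=(\varepsilon/\nu_\psi(I))^{1/2}$ is bounded.

Let $O$ be an observed $c$-cell. For small $\varepsilon$, the set $O\cap\{|\beta-c|>\varepsilon\}$ is connected and meets $\omega$ in positive measure. It therefore lies in an observed $\lambda$-cell for every $\lambda\in I$. By Lemma 4, $w_\varepsilon$ vanishes on it. Thus, if $D$ is the union of the hidden $c$-cells,

$$w_\varepsilon=0\quad\text{outside }D\cup\{|\beta-c|\le\varepsilon\}.\tag{17}$$

Poincaré's inequality across the collar gives $\|w_\varepsilon\|_{L^2(\Omega\setminus D)}\le C\varepsilon\|w_\varepsilon\|_V\to0$.

No two hidden cells are adjacent, so their closures are disjoint. Choose $\zeta\in C^\infty(\overline\Omega)$ equal to $\operatorname{sign}(\beta-c)$ on $D$. By (16), $\mathfrak a_c(w_\varepsilon,\zeta w_\varepsilon)$ is bounded. By (17), its gradient terms outside $D$ are $O(\varepsilon\|w_\varepsilon\|_V^2)=O(1)$. It follows that

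$$\int_\Omega|\beta-c|\,|\nabla w_\varepsilon|^2\,dx\le C.\tag{18}$$

A subsequence of $1_Dw_\varepsilon$ converges weakly in $\mathcal W(D)$ and strongly in $H$. Its limit $\phi$ has norm one and satisfies $T_c\phi=0$, by (16) and the density of $C_c^\infty(D)$. Hence $c\in\mathcal R$.

*Step 3.* We show that $\Delta(c)<\infty$. Otherwise $\eta_\varepsilon\to0$. Choose a hidden cell in which $\phi\ne0$, and a point $x_0\in\Omega$ of its boundary. Use (14), with $z>0$ in that cell. For a real smooth $\chi(y)$ of small support and a small fixed $\delta>0$, take

$$u=\chi(y)\tau_\varepsilon(z),\qquad\tau_\varepsilon(z)=\log^+\frac{\delta}{\max(|z|,\varepsilon)}.$$

We have $\|u\|_V\le C\varepsilon^{-1/2}$, so $\mathfrak a_c(w_\varepsilon,u)=O(\eta_\varepsilon)$. Since $\|\tau_\varepsilon\|_{L^2}\le C\delta^{1/2}$, the terms with $b$ and $q$ in (14) are $O(\delta^{1/2})$, by (18). Moreover, $z\tau_\varepsilon'=-1$ for $\varepsilon<|z|<\delta$, while $\int_{|z|<\varepsilon}|\chi\,\partial_zw_\varepsilon|=O(\eta_\varepsilon)$ by (16). Therefore

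$$\int_{|z|<\delta}a\chi\,\partial_zw_\varepsilon\,dz\,dy=O(\delta^{1/2})+O(\eta_\varepsilon).$$

The side $z<0$ is observed, so $w_\varepsilon(-\delta,\cdot)=0$ for small $\varepsilon$. Integrating by parts and letting $\varepsilon\to0$ gives

$$\int a(\delta,y)\chi(y)\phi(\delta,y)\,dy=O(\delta^{1/2}).$$

By the continuity in Lemma 8, $\phi(0,\cdot)=0$. Lemma 8 and (F3) then give $\phi=0$ in the chosen cell, a contradiction.

*Step 4.* By the differentiation theorem for measures, $\nu_\psi$ gives no mass to $\{\Delta=0\}$ and is absolutely continuous on $\{\Delta<\infty\}$. By Steps 1–3, its restriction to the regular values is absolutely continuous and carried by the null set $\mathcal R$. This restriction is zero for every $\psi$, which proves (b). □

### 4.3. The beam case

Fix $0<a<b\le\ell$. Intervals starting at $0$ and ending before $\ell$ are treated by reflection. Let $c$ be regular and different from $\beta(a)$ and $\beta(b)$, and let $x_1<\dots<x_p$ be the roots of $\beta=c$ in $(a,b)$. Each $x_j(c)$ is a local diffeomorphism. Put $\kappa=2$ if $b=\ell$, and $\kappa=4$ otherwise.

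A *mode on $(a,b)$* is a function $\phi\in H$ that solves $L_c\phi=0$ in $\Omega$, vanishes outside $(a,b)$, and satisfies $\phi(\ell)=\phi'(\ell)=0$. Let $\mathcal I$ denote double integration from $a$. A mode satisfies $m(\beta-c)\phi''=-\theta c^2\mathcal I(\mu\phi)$. Division by $\beta-c$ gives, on $(a,b)$,

$$\phi''=\sum_{j=1}^p\alpha_j\delta_{x_j}-\theta c^2\,\mathrm{p.v.}\frac{\mathcal I(\mu\phi)}{m(\beta-c)}.\tag{19}$$

Thus each root acts as a hinge with a free angle $\alpha_j$. For every $\phi\in L^2(a,b)$, the function $\mathcal I(\mu\phi)$ is of class $C^{1,1/2}$, and therefore

$$\mathrm{p.v.}\frac{\mathcal I(\mu\phi)}{m(\beta-c)}=\sum_{j=1}^p\gamma_j\,\mathrm{p.v.}\frac1{x-x_j}+r.\tag{20}$$

The linear map $\phi\mapsto(\gamma,r)\in\mathbb C^p\times L^\infty$ is bounded and norm continuous in $c$.

Let $\mathcal K_c\phi$ be the result of applying $\mathcal I$ to (20). Then $\mathcal K_c$ is bounded from $L^2$ into $H^1(a,b)$, and into $C^1$ near $b$. With $\Phi=\sum_j\alpha_j(x-x_j)_+-\theta c^2\mathcal K_c\phi$, the modes are exactly the solutions of

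$$\phi-\Phi=0,\qquad\Phi(b)=\Phi'(b)=0,\qquad\text{and, if }b<\ell,\quad\int_a^b\mu\phi=\int_a^bx\mu\phi=0.\tag{21}$$

The last two equations say that the bending moment and the shear force vanish at $b$. System (21) defines an operator

$$T_{c,\theta}:L^2(a,b)\times\mathbb C^p\to L^2(a,b)\times\mathbb C^\kappa.$$

It is continuous in $c$, is Fredholm of index $p-\kappa$, and equals $T_{c,0}$ plus $\theta$ times a compact operator. A nonzero kernel element has $\phi\ne0$.

**Lemma 10.** *(a) If (H) fails, then $\dim\mathcal N(\omega)=\infty$.*

*(b) There is an at most countable set $\Theta_2$, independent of $\omega$, such that $\nu$ is carried by $\Gamma$ whenever (H) holds and $\theta\notin\Theta_2$.*

*Proof.* (a) After a reflection if necessary, there are an interval $(a,b)$ in a gap and an interval of regular values for which $p>\kappa$. The index is positive, so the selection principle gives a bounded measurable family of nonzero modes $\phi_c$. Integrate (19) and (20) against a bounded $g(c)$, and use $x_j(c)$ as the variable in the $j$th terms. The Dirac masses give bounded functions, and the principal values give Hilbert transforms of $L^2$ functions. The integral is therefore in $H^2(a,b)$, with zero value and slope at both ends. Its zero extension belongs to $V$, and Lemma 3 applies.

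(b) *Step 1.* If $p\le\kappa$, then $T_{c,0}$ is injective. Indeed, a real kernel element is continuous and piecewise linear, has nodes $x_1,\dots,x_p$, and vanishes outside $[x_1,x_p]$. It is zero if $p\le2$. If $p\le4=\kappa$, it changes sign at most once, so $(x-\xi)\phi$ has one sign for some $\xi$. The moment conditions then give $\phi=0$.

Composing $T_{c,\theta}$ with a left inverse of $T_{c,0}$ gives the identity plus $\theta$ times a compact operator. For fixed $c$, nonzero modes thus exist for only finitely many $\theta$ in any bounded set.

Fix $(a,b)$, and let $R_\theta$ be the Borel set of admissible $c\in\beta(\overline\Omega)$ for which $p\le\kappa$ and a nonzero mode exists. If $|R_\theta|>0$ for uncountably many $\theta$, there is a bounded sequence of distinct $\theta_i$ with $\inf_i|R_{\theta_i}|>0$. Some $c$ then belongs to infinitely many $R_{\theta_i}$, which is impossible. Let $\Theta_2$ collect the values $\theta$ with $|R_\theta|>0$, over all intervals whose interior endpoints are rational, including the reflected case.

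*Step 2.* The measure $\nu$ is absolutely continuous on the regular values. For $\nu$-almost every regular $c$, the function $\phi_c$ of Lemma 4 vanishes in some cell but not in all cells. Choose a root $x_j(c)$ between a cell in which it vanishes and one in which it does not. Near this root, the equation gives

$$|m(\beta-c)\phi_c''(x)|\le C|x-x_j|^{3/2}\|\phi_c\|_{L^2(x_j,x)}.$$

Hence, locally,

$$\phi_c''=\alpha(c)\delta_{x_j(c)}+r_c,\qquad|r_c|\le C\|\phi_c\|.$$

Here $\alpha(c)\ne0$. Otherwise, two integrations would give $\|\phi_c\|_{L^2(O)}\le C\delta^3\|\phi_c\|_{L^2(O)}$ on $O=(x_j-\delta,x_j+\delta)$, and $\phi_c$ would vanish in both cells.

Suppose that a Lebesgue-null set $K$ of regular values has $\nu(K)>0$. After shrinking $K$, it lies in a short interval, the same branch $x_j(c)$ is used throughout, and $\|\phi_c\|$ and $\alpha(c)$ are bounded on it. For $g=1_K\bar\alpha$, the distribution $(Wg)''$ is, near this branch, a bounded function plus the image of $|\alpha|^21_K\nu$ under $x_j$. That image is a nonzero singular measure, contrary to $Wg\in H^2$.

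*Step 3.* For $c$ in a compact interval of regular values, $L_c$ is a nonsingular differential operator on fixed neighborhoods of $0$ and $\ell$. The $C^2$ norm of $\phi_c$ there is bounded by $C\|\phi_c\|$. Since $Wg\in V$ for every $g$, almost every $\phi_c$ satisfies the clamped conditions.

Discard the countably many values of $\beta$ at endpoints of gaps. For $\nu$-almost every remaining regular $c$, choose a maximal run of consecutive hidden cells on which $\phi_c\not\equiv0$. The run and the roots bounding its cells lie in one gap. By (H), there are at most two such roots if the run reaches an end of the beam, and at most four otherwise. The function $\phi_c$ vanishes in the neighboring cells. Its restriction to a slightly larger interval with rational interior endpoints is therefore a nonzero mode with $p\le\kappa$.

For $\theta\notin\Theta_2$, such levels form a Lebesgue-null set. By Step 2, $\nu$ gives no mass to the regular values. □

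### 4.4. Main results

**Theorem 11 (approximate controllability).** *Assume (A1)–(A3), in the wave case or the beam case, and let $t_f>0$.*

*(a) If the level-set condition fails, then for every $\theta>0$ the closure of the reachable space has infinite codimension.*

*(b) There is a null set $\Theta\subset(0,\infty)$, depending only on the case and on $\Omega,\mu,m,n$, with the following property. For every $\theta\notin\Theta$ and every $\omega$, system (1) is approximately controllable if and only if the level-set condition holds. If $\Gamma$ is at most countable, so is $\Theta$.*

*(c) In the wave case, suppose that $d\ge2$, that $\beta$ has finitely many critical points in $\Omega$, and that $\Gamma$ is at most countable. Then, for every $\theta>0$, system (1) is approximately controllable if and only if (G) holds and $|\mathcal R|=0$.*

*Proof.* Part (a) follows from Lemmas 2, 7, and 10(a).

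For (b), put $\Theta=\Theta_1\cup\Theta_2$. Suppose that $\theta\notin\Theta$, that the level-set condition holds, and that $\mathcal N(\omega)\ne\{0\}$. Lemma 4 gives a nonzero measure $\nu$. It is carried by $\Gamma$, by (12) and Lemma 9(b), or by Lemma 10(b). This contradicts Lemma 5. Hence $\mathcal N(\omega)=\{0\}$, and Lemma 2 applies.

In (c), necessity is Lemma 7. For sufficiency, Lemma 9 shows that $\nu$ would have no atoms and would be carried by a countable set, which is impossible. □

By Lemma 2, for $\theta\notin\Theta$ problem (4) is normal exactly when every subset of $\omega$ of positive measure satisfies the level-set condition. When the controls act everywhere, as in [3], this takes a simple form.

**Theorem 12 (normality of the maximum principle).** *Assume (A1)–(A3) and $\omega=\Omega$. Consider the following property.*

- *In the wave case, the sets $\{\beta>c\}$ and $\{\beta<c\}$ are connected or empty for every $c$. For a string, this means that $\beta$ is monotone.*
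- *In the beam case, $\beta$ takes each regular value at most twice.*

*If the property holds and $\theta\notin\Theta$, problem (4) is normal. Every target that admissible controls cannot reach then has the unique optimal control $f^\circ=\operatorname{sign}v$, and $|f^\circ|=1$ a.e.*

*If the property fails, then for every $\theta>0$ there is such a target for which the adjoint variable and an optimal control both vanish on $\omega'\times(0,t_f)$, with $\omega'$ open and nonempty.*

*Proof.* In the wave case, connectedness gives $P\cup Q=\Omega$ in (G). In the beam case, the property clearly implies (H). So every set of positive measure satisfies the level-set condition, and Theorem 11(b) and Lemma 2 give normality.

Conversely, suppose that $\{\beta>c_1\}$ has two components $P$ and $P'$. The case of a sublevel set is symmetric. Choose $c_1<c_2<\sup_{P'}\beta$. The set $P$ has a boundary point in $\Omega$, where $\beta=c_1$, so it intersects a component $Q$ of $\{\beta<c_2\}$. The open set $\omega'=P'\cap\{\beta>c_2\}$ is nonempty and misses $P\cup Q$, so it violates (G).

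For the beam, if a regular value is taken three times, an interval $\omega'=(0,\delta)$ to the left of the three roots violates (H). In both cases, Theorem 11(a) and Lemma 2 complete the proof. □

**Corollary 13.** *Assume (A1)–(A3), fix $\mu$ and $m$, and suppose that $\omega$ misses a ball in $\Omega$. Among smooth positive ratios $\beta$, those violating the level-set condition form an open dense set for the uniform norm. They also accumulate at every positive constant in $C^\infty(\overline\Omega)$. For all of them, approximate controllability fails for every $\theta$ and $t_f$.*

*Proof.* Openness follows from the path form of (G), and from the persistence of sign changes in (H).

For density, first make $\beta$ equal to a constant $\beta_0$ on a small ball outside $\omega$, by a uniformly small change. This step is unnecessary if $\beta$ is already constant. Then add an arbitrarily small multiple of a smooth radial function, supported in the ball, whose profile has five consecutive simple zeros. In the beam case, regular values near $\beta_0$ violate (H). In the wave case, two consecutive shells between these zeros, slightly enlarged, give components $P$ and $Q$ that violate (G). The last statement is Theorem 11(a). □

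The criterion also explains why many actuators may be needed. If $\beta=1+\varepsilon\sin(jx)$ on a beam, with $0<\varepsilon<1$, then (H) forbids every gap longer than $4\pi/j$, however small $\varepsilon$ is.

## 5. Conclusion

In [2, 3], the maximum principle is studied as a necessary and sufficient condition of optimality. In the present paper, it is shown that for Kelvin–Voigt waves and clamped beams with smooth positive coefficients, its ability to determine the control is governed by the level sets of the stiffness-to-damping ratio. The same level sets decide which actuator regions give approximate controllability.

The geometric conditions are necessary for every mass scale and sufficient outside a null set of mass scales. We have not determined whether this exceptional set can always be taken empty. Nonsmooth coefficients, other boundary conditions, and the general lower-order terms allowed in [3] are not covered.

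## References

[1] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, New York, 1962.

[2] E. R. Barnes, "Necessary and sufficient optimality conditions for a class of distributed parameter control systems," *SIAM Journal on Control*, vol. 9, pp. 62–82, 1971.

[3] I. Kucuk and K. Yildirim, "Necessary and sufficient conditions of optimality for a damped hyperbolic equation in one-space dimension," *Abstract and Applied Analysis*, vol. 2014, Article ID 493130, 2014.

[4] L. Rosier and P. Rouchon, "On the controllability of a wave equation with structural damping," *International Journal of Tomography & Statistics*, vol. 5, pp. 79–84, 2007.

[5] P. Martin, L. Rosier, and P. Rouchon, "Null controllability of the structurally damped wave equation with moving control," *SIAM Journal on Control and Optimization*, vol. 51, pp. 660–684, 2013.

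[6] F. W. Chaves-Silva, L. Rosier, and E. Zuazua, "Null controllability of a system of viscoelasticity with a moving control," *Journal de Mathématiques Pures et Appliquées*, vol. 101, pp. 198–222, 2014.

[7] G.-D. Zhang and B.-Z. Guo, "On the spectrum of Euler–Bernoulli beam equation with Kelvin–Voigt damping," *Journal of Mathematical Analysis and Applications*, vol. 374, pp. 210–229, 2011.

[8] B. Jacob, C. Trunk, and M. Winklmeier, "Analyticity and Riesz basis property of semigroups associated to damped vibrations," *Journal of Evolution Equations*, vol. 8, pp. 263–281, 2008; numbering as in arXiv:math/0703247.

[9] H. O. Fattorini, "On complete controllability of linear systems," *Journal of Differential Equations*, vol. 3, pp. 391–402, 1967.

[10] N. G. van Kampen, "On the theory of stationary waves in plasmas," *Physica*, vol. 21, pp. 949–963, 1955.

[11] M. S. Baouendi and C. Goulaouic, "Régularité et théorie spectrale pour une classe d'opérateurs elliptiques dégénérés," *Archive for Rational Mechanics and Analysis*, vol. 34, pp. 361–379, 1969.

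[12] B. Simon and T. Wolff, "Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians," *Communications on Pure and Applied Mathematics*, vol. 39, pp. 75–90, 1986.

[13] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Mathematica*, vol. 5, pp. 299–308, 1971.

[14] A. Weinstein, "Generalized axially symmetric potential theory," *Bulletin of the American Mathematical Society*, vol. 59, pp. 20–38, 1953.

[15] N. Aronszajn, "A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order," *Journal de Mathématiques Pures et Appliquées*, vol. 36, pp. 235–249, 1957.

[16] L. S. Pontryagin, "Hermitian operators in spaces with indefinite metric," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, vol. 8, pp. 243–280, 1944.

[17] N. Garofalo and F.-H. Lin, "Unique continuation for elliptic operators: a geometric-variational approach," *Communications on Pure and Applied Mathematics*, vol. 40, pp. 347–366, 1987.
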